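# A short proof of the Antezana–Corach sampling estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antezana and Corach estimated the error of regularized least squares reconstruction, from rich data with bounded positive weights, for a vector that need not lie in the reconstruction subspace. We derive their estimate from a single identity, applied to the two orthogonal components of the vector. The argument constructs the oblique projection in the estimate and gives the optimal constant in the regularization term. The statements in their preprint contain two misprints, an omitted weight and an omitted square. We prove the corrected statements and show that both corrections are necessary.

**Keywords:** sampling, frames, oblique projection, Tikhonov regularization.

**AMS classification:** Primary 94A20, 47A30. Secondary 46E22, 42C15.

## 1 Introduction

Smale and Zhou [10] studied the reconstruction of a function from point values by regularized least squares in a fixed subspace, and asked what can be said about the error when the function lies outside that subspace. Antezana and Corach [3] answered by means of an oblique projection. This note gives a simpler proof of their result.

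Let $\mathcal H$ be a Hilbert space of functions with reproducing kernel $k$. Let $\{k_t\}_{t\in\bar t}$ and $\{k_x\}_{x\in\bar x}$ be frames for their closed spans, with synthesis operators $F$ and $G$. Call the first span $\mathcal W$, and let $P$ be the orthogonal projection onto it. Given $\alpha>0$, bounded positive weights $\omega_x$ and $f\in\mathcal H$, put

$$Lf=\arg\min_{h\in\mathcal W}\Big(\sum_{x\in\bar x}\omega_x|h(x)-f(x)|^2+\alpha\|h\|^2\Big).$$

The main result of [3] (Propositions 3.8 and 4.2 there) consists of a formula for $L$ and, when the data are rich, the estimate

$$\|f-Lf\|\le\|(1-P_{D,\mathcal W})f\|+\frac{\alpha\|F\|^2}{\gamma(D_\omega^{1/2}G^*F)^2+\alpha\,\gamma(F)^2}\,\|f\|. \tag{1}$$

Here $D_\omega$ is the diagonal operator of the weights, $\gamma$ is the reduced minimum modulus, $D=GD_\omega G^*+\alpha P$, and $P_{D,\mathcal W}$ is the $D$-selfadjoint projection onto $\mathcal W$. The preprint of [3] omits $D_\omega$ from $D$ in its statements, although its proof uses the weighted projection. Some of its formulas also omit the first square in the denominator. With either omission the inequality is false (Remark 3.3).

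Our proof rests on the following observation. If $f\perp\mathcal W$, the quantity being minimized is exactly $\langle D(h-f),h-f\rangle$. So on $\mathcal W^\perp$ the reconstruction *is* the oblique projection, and the first term of (1) is the exact error made on the component $(1-P)f$. Only the component $Pf$ needs an estimate, and one use of the Cauchy–Schwarz inequality provides it.

The method of testing a coercive form against the error goes back to Lax and Milgram [9] and Céa [5]. Adcock and Hansen [1, Theorem 2.4] applied it to sampling, for finite dimensional $\mathcal W$ and without regularization, and they also split off the orthogonal projection of $f$. The relation between unregularized least squares and oblique projections is developed further in [2] and [4, Theorem 3.1]. For (1) itself we know of no earlier proof other than that of [3]. The two proofs are compared at the end of the note.

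## 2 Preliminaries

Throughout, $\mathcal H$ is a Hilbert space, $\mathcal W\neq\{0\}$ is a closed subspace, and $P$ is the orthogonal projection onto $\mathcal W$. Operators are linear and bounded. We write $R(T)$ and $N(T)$ for the range and nullspace of $T$.

### Reduced minimum modulus

For $T\ne0$ let

$$\gamma(T)=\inf\{\|Tz\|: z\in N(T)^\perp,\ \|z\|=1\}.$$

Then $\gamma(T)\le\|T\|$ and $\gamma(T^*T)=\gamma(T)^2$. The range of $T$ is closed exactly when $\gamma(T)>0$. In that case the Moore–Penrose inverse $T^\dagger$ is bounded, and $T^\dagger Tz=z$ for $z\in N(T)^\perp$. No other property of $T^\dagger$ will be used.

### $D$-selfadjoint projections

For a positive semidefinite operator $D$ on $\mathcal H$, write $\langle f,g\rangle_D=\langle Df,g\rangle$ and $\|f\|_D^2=\langle f,f\rangle_D$. An idempotent operator $Q$ is a *$D$-selfadjoint projection* if $\langle Qf,g\rangle_D=\langle f,Qg\rangle_D$ for all $f,g\in\mathcal H$. When there is exactly one with range $\mathcal W$, it is denoted by $P_{D,\mathcal W}$. The general theory is in [7], but we need only the definition.

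### Frames

A sequence $\{f_n\}$ in $\mathcal W$ is a *frame* for $\mathcal W$ if $\big(\sum_n|\langle h,f_n\rangle|^2\big)^{1/2}$ is an equivalent norm on $\mathcal W$. Its *synthesis operator* $F:\ell^2\to\mathcal H$, $Fz=\sum_n z_nf_n$, is then bounded, with $R(F)=\mathcal W$ and $F^*h=\{\langle h,f_n\rangle\}$ (see [6]). In particular $\gamma(F)>0$, and every vector of $\mathcal W$ has the form $Fz$ with $z\in N(F)^\perp$. Finite index sets are allowed.

## 3 Sampling in abstract Hilbert spaces

Let $F$ be the synthesis operator of a frame for $\mathcal W$, and let $G$ be that of a frame $\{g_n\}$ for some closed subspace of $\mathcal H$. Fix $\alpha>0$ and a bounded sequence $\omega=\{\omega_n\}$ of positive numbers, with diagonal operator $D_\omega$. Put

$$D=GD_\omega G^*+\alpha P,\qquad \mu=\inf\big\{\|D_\omega^{1/2}G^*h\|^2: h\in\mathcal W,\ \|h\|=1\big\}\ge 0.$$

For $y\in\ell^2$ and $h\in\mathcal W$, let

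$$J_y(h)=\sum_n\omega_n|\langle h,g_n\rangle-y_n|^2+\alpha\|h\|^2.$$

**Definition 3.1** ([3], after [10]). The data are *rich* if

$$\lambda:=\inf\big\{\|D_\omega^{1/2}G^*Fz\|: z\in N(F)^\perp,\ \|z\|=1\big\}>0.$$

In that case $N(D_\omega^{1/2}G^*F)=N(F)$, so $\lambda=\gamma(D_\omega^{1/2}G^*F)$.

Items 1 and 4 of the next proposition make up the theorem of Antezana and Corach.

**Proposition 3.2.** *In the setting above, the following statements hold.*

1. *For each $y\in\ell^2$, the functional $J_y$ has a unique minimizer $Ey$ in $\mathcal W$, and*
$$E=F\big(F^*GD_\omega G^*F+\alpha F^*F\big)^\dagger F^*GD_\omega .$$
*Thus the reconstruction of $f\in\mathcal H$ from its samples $G^*f$ is $Lf$, where $L=EG^*$.*

2. *There is exactly one $D$-selfadjoint projection onto $\mathcal W$, namely $P_{D,\mathcal W}=P+L(1-P)$.*

3. *For every $f\in\mathcal H$,*
$$\|f-Lf\|\le\|(1-P_{D,\mathcal W})f\|+\frac{\alpha}{\mu+\alpha}\,\|Pf\|. \tag{2}$$

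4. *If the data are rich, then (1) holds for every $f\in\mathcal H$.*

*Proof.* By the definition of $\mu$,

$$(\mu+\alpha)\|h\|^2\le\|h\|_D^2\le\|D\|\,\|h\|^2\qquad(h\in\mathcal W),$$

so $(\mathcal W,\langle\cdot,\cdot\rangle_D)$ is a Hilbert space with an equivalent norm. *Define* $E:\ell^2\to\mathcal W$ as the adjoint of the operator $h\mapsto D_\omega G^*h$ from this Hilbert space to $\ell^2$. That is,

$$\langle Ey,h\rangle_D=\langle GD_\omega y,h\rangle\qquad(y\in\ell^2,\ h\in\mathcal W). \tag{3}$$

Put $L=EG^*$. Taking $y=G^*f$ in (3) and using $GD_\omega G^*=D-\alpha P$, we obtain

$$\boxed{\ \langle f-Lf,h\rangle_D=\alpha\langle Pf,h\rangle\qquad(f\in\mathcal H,\ h\in\mathcal W).\ } \tag{4}$$

*Item 1.* Expanding $J_y$ and using (3) gives

$$J_y(h)=\|h\|_D^2-2\operatorname{Re}\langle Ey,h\rangle_D+J_y(0)=\|h-Ey\|_D^2+\big(J_y(0)-\|Ey\|_D^2\big).$$

Hence $Ey$ is the unique minimizer. Write $Ey=Fz$ with $z\in N(F)^\perp$, and let $M=F^*DF=F^*GD_\omega G^*F+\alpha F^*F$. Since $\mathcal W=R(F)$, equation (3) says that $Mz=F^*GD_\omega y$. The operator $M$ vanishes on $N(F)$, and $\langle Mc,c\rangle\ge\alpha\gamma(F)^2\|c\|^2$ for $c\in N(F)^\perp$. So $M$ has nullspace $N(F)$ and closed range, and $z=M^\dagger F^*GD_\omega y$.

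*Item 2.* The operator $Q=P+L(1-P)$ takes values in $\mathcal W$ and fixes each vector of $\mathcal W$, so it is a projection onto $\mathcal W$. Moreover

$$1-Q=(1-L)(1-P). \tag{5}$$

By (4) applied to $(1-P)f$, the vector $(1-Q)f$ is $D$-orthogonal to $\mathcal W$ for every $f$. Therefore $\langle Qf,g\rangle_D=\langle Qf,Qg\rangle_D=\langle f,Qg\rangle_D$. Any $D$-selfadjoint projection $Q'$ onto $\mathcal W$ satisfies $\langle Q'f,h\rangle_D=\langle f,h\rangle_D$ for all $h\in\mathcal W$. This determines $Q'f\in\mathcal W$, so $Q'=Q$.

*Item 3.* By (5), $f-Lf=(1-Q)f+r$, where $r=(1-L)Pf\in\mathcal W$. Apply (4) to $Pf$, with $h=r$:

$$(\mu+\alpha)\|r\|^2\le\|r\|_D^2=\alpha\langle Pf,r\rangle\le\alpha\|Pf\|\,\|r\|.$$

The triangle inequality now gives (2).

*Item 4.* A unit vector $h\in\mathcal W$ equals $Fz$ with $z\in N(F)^\perp$ and $\|z\|\ge1/\|F\|$. Hence $\mu\ge\lambda^2/\|F\|^2$, and

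$$\frac{\alpha}{\mu+\alpha}\le\frac{\alpha\|F\|^2}{\lambda^2+\alpha\|F\|^2}\le\frac{\alpha\|F\|^2}{\lambda^2+\alpha\gamma(F)^2}.$$

So (2) implies (1). ■

The next remark explains how (1) relates to the printed statements.

**Remark 3.3.** The operator that occurs in the proof of [3, Proposition 3.8] is $FM^\dagger F^*D$, with our weighted $D$. It equals our $Q$. Indeed, if $Qf=Fz$ with $z\in N(F)^\perp$, then $Mz=F^*DQf=F^*Df$, so $z=M^\dagger F^*Df$. Thus the first term of (1) is the one obtained in that proof. The two misprints are as follows.

(a) In [3] this projection is labelled $P_{GG^*+\alpha P,\mathcal W}$. This is correct when all weights equal $1$, but in general the inequality fails with the unweighted projection.

Take $\mathcal H=\mathbb C^2$, $G=1$ and $\omega=(3,1)$. Let the frame for $\mathcal W$ be the single vector $w=(1,1)/\sqrt2$, and let $f=(1,-1)/\sqrt2$. Then $\lambda^2=2$ and $P_{GG^*+\alpha P,\mathcal W}=P$, while (3) gives $Lf=w/(2+\alpha)$. The printed inequality would read

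$$\sqrt{1+(2+\alpha)^{-2}}\le1+\frac{\alpha}{2+\alpha},$$

which is false for small $\alpha$.

(b) The square on $\gamma(D_\omega^{1/2}G^*F)$ is present in Proposition 3.8 and Lemma 3.10 of [3]. It is missing in the introduction and in Propositions 3.11, 4.2 and 4.3.

Take $\mathcal H=\mathcal W=\mathbb C$, $F=G=1$, $\omega=1/4$ and $\alpha=f=1$. Then $Lf=1/5$, so the error is $4/5$. Without the square, (1) would bound it by $2/3$. ▲

**Remark 3.4.** For every choice of $\mathcal W$, $G$, $\omega$ and $\alpha$ as above, the constant $\alpha/(\mu+\alpha)$ in (2) is optimal. The operator $B=PD|_{\mathcal W}$ is positive on $\mathcal W$, and the bottom of its spectrum is $\mu+\alpha$. By (4), $(1-L)|_{\mathcal W}=\alpha B^{-1}$, which has norm $\alpha/(\mu+\alpha)$. Since the first term of (2) vanishes on $\mathcal W$, no smaller constant works. ▲

Equation (3) also yields the bound for perturbed samples in [3, Proposition 3.11], with the square restored.

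**Proposition 3.5.** *If the data are rich, then for all $y,\widehat y\in\ell^2$,*

$$\|E\widehat y-Ey\|\le\frac{\|F\|\,\|\omega\|_\infty\|G^*F\|}{\gamma(D_\omega^{1/2}G^*F)^2+\alpha\gamma(F)^2}\,\|\widehat y-y\|.$$

*Proof.* Let $e=\widehat y-y$ and write $Ee=Fz$ with $z\in N(F)^\perp$. By (3) with $h=Fz$,

$$\big(\lambda^2+\alpha\gamma(F)^2\big)\|z\|^2\le\|Fz\|_D^2=\langle D_\omega e,G^*Fz\rangle\le\|\omega\|_\infty\|G^*F\|\,\|e\|\,\|z\|.$$

The claim follows because $\|Ee\|\le\|F\|\,\|z\|$. ■

## 4 Sampling in reproducing kernel Hilbert spaces

Now let $\mathcal H$ be a Hilbert space of functions on a set $X$ with reproducing kernel $k$, so that $f(x)=\langle f,k_x\rangle$. Let $\bar t,\bar x\subset X$ be countable sets such that $\{k_t\}_{t\in\bar t}$ and $\{k_x\}_{x\in\bar x}$ are frames for their closed spans $\mathcal H_{k,\bar t}\ne\{0\}$ and $\mathcal H_{k,\bar x}$. Let $F$ and $G$ be their synthesis operators. In the notation of [3],

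$$K_{\bar t,\bar t}=F^*F,\qquad K_{\bar x,\bar t}=K_{\bar t,\bar x}^*=G^*F.$$

Fix $\alpha>0$ and bounded positive weights $\{\omega_x\}_{x\in\bar x}$. Define $D$ and richness as in Section 3, with $\mathcal W=\mathcal H_{k,\bar t}$.

**Proposition 4.1.** *Let $f\in\mathcal H$ and $y=\{f(x)\}_{x\in\bar x}$. The unique minimizer of $\sum_{x\in\bar x}\omega_x|h(x)-y_x|^2+\alpha\|h\|^2$ over $h\in\mathcal H_{k,\bar t}$ is*

$$f_{\alpha,\omega}=\sum_{t\in\bar t}z_tk_t,\qquad z=\big(K_{\bar t,\bar x}D_\omega K_{\bar x,\bar t}+\alpha K_{\bar t,\bar t}\big)^\dagger K_{\bar t,\bar x}D_\omega y.$$

*If the data are rich, then*

$$\|f_{\alpha,\omega}-f\|\le\big\|(1-P_{D,\mathcal H_{k,\bar t}})f\big\|+\frac{\alpha\|K_{\bar t,\bar t}\|}{\gamma(D_\omega^{1/2}K_{\bar x,\bar t})^2+\alpha\gamma(K_{\bar t,\bar t})}\,\|f\|,$$

*and the minimizer $\widehat f_{\alpha,\omega}$ for any other data $\widehat y\in\ell^2(\bar x)$ satisfies*

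$$\|\widehat f_{\alpha,\omega}-f_{\alpha,\omega}\|\le\frac{\|K_{\bar t,\bar t}\|^{1/2}\|\omega\|_\infty\|K_{\bar t,\bar x}\|}{\gamma(D_\omega^{1/2}K_{\bar x,\bar t})^2+\alpha\gamma(K_{\bar t,\bar t})}\,\|\widehat y-y\|.$$

*Proof.* We have $y=G^*f$, $\|K_{\bar t,\bar t}\|=\|F\|^2$ and $\gamma(K_{\bar t,\bar t})=\gamma(F)^2$. Apply Propositions 3.2 and 3.5. ■

The examples of Remark 3.3 also belong to this setting. Take $X$ to be the finite set of frame vectors, and identify each vector $\eta$ with the function $x\mapsto\langle\eta,x\rangle$.

**Concluding remarks.** The proof in [3] works with frame coefficients. It has three main steps, and none of them is needed here.

- It recasts the minimization as a least squares problem for a block operator $T:\ell^2\to\ell^2\oplus\mathcal H$ and computes $T^\dagger$. Here the solution operator is an adjoint, and minimality follows by completing a square.
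- It identifies $FM^\dagger F^*D$ with the distinguished projection of the theory of compatible pairs, by a computation left to the reader. Here the projection is built from $L$, and its existence is part of the proof.
- It bounds $\|M^\dagger\|$ through a lemma on the reduced minimum modulus of a sum, and then multiplies by $\alpha\|F\|^2$. Here this is replaced by the single line in item 3.

The proof of the error estimate (2) therefore uses no frame for $\mathcal W$, no pseudoinverse, no reduced minimum modulus and no richness hypothesis. These notions serve only to express the result in the terms of [3].

Two ingredients have classical counterparts. For $f\in\mathcal W$, inequality (2) is the usual bias bound for Tikhonov regularization (see [8], and [11] for a sampling version). The formula $P+L(1-P)$ is an instance of the block matrix description of $P_{D,\mathcal W}$ in [7]. What shortens the proof is that the off-diagonal block of that matrix is the reconstruction operator itself, restricted to $\mathcal W^\perp$. ▲
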